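\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={17.5cm,25cm},centering]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kd}{\mathsf{d}}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\boojum}{\mathbf{Boojum}}
\newcommand\inner[2]{\langle{#1},{#2}\rangle}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{The Dirichlet distribution has no smooth conjugate prior in closed form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note proves that no choice of smooth prior gives the Dirichlet distribution a conjugate class in closed form. If the prior has a smooth positive density on some open set, then the normalising constant of the class it generates satisfies no algebraic partial differential equation, and cannot be assembled, even implicitly, from smooth functions of fewer variables. The same holds for posterior means and covariances. The method also gives sharp results for the gamma and Wishart distributions.
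\end{abstract}

\section{Basic definitions}

The Dirichlet distribution is a convenient prior for the multinomial because its normalising constant $\mathcal{B}(x)\triangleq\prod_k\Gamma(x_k)/\Gamma(\sum_kx_k)$ is explicit. One would like an equally convenient prior for the Dirichlet itself. Andreoli~\cite{andreoli} studied the standard candidate, which he named $\boojum$: he determined when it is proper and gave a numerical scheme for its normalising constant. Later work regards such constants as intractable and turns to approximation~\cite{thommen} or simulation~\cite{he,hamura}. We know of no proof that a closed form is impossible. Nor would a proof for $\boojum$ alone settle the matter, since every base measure generates its own conjugate class (see, e.g.,~\cite{dy}), and in neighbouring models a well chosen one does give explicit formulas (see, e.g.,~\cite{wang} for the Dirichlet-multinomial). We therefore leave the base measure free.

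\begin{definition}
Let $X\subset\R^K$ be open and convex, and let $A:X\to\R$ be analytic with positive definite Hessian. The conjugate class generated by a measure $\nu$ on $X$ consists of the distributions
\[
\nu_{m,r}(dx)\triangleq\frac{e^{-mA(x)-\inner{r}{x}}}{Z_\nu(m,r)}\,\nu(dx)
\qquad\text{where}\qquad
Z_\nu(m,r)\triangleq\int_Xe^{-mA(x)-\inner{r}{x}}\,\nu(dx).
\]
The measure $\nu$ is \emph{regular} if $Z_\nu$ is finite at some point and $\nu$ has a positive $C^\infty$ density on some non-empty open subset of $X$.
\end{definition}

Here $A$ stands for the log-partition function of an exponential family. We consider $Z_\nu$ on the interior $\mathcal{C}\subset\R^{K+1}$ of the convex set where it is finite. It is analytic there. For the Dirichlet family, $X=(0,\infty)^K$ and $A=\log\mathcal{B}$. The posterior of a prior $\nu$ after observations $y_1,\dots,y_n$ is then $\nu_{n,r}$ with $r=-\sum_i\log y_i$, and $Z_\nu(n,r)$ is the marginal likelihood, up to an explicit factor. When $\nu$ is Lebesgue measure, $\nu_{m,r}$ is $\boojum(m,r)$, and we write $Z$ for $Z_\nu$.

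We use a notion of closed form which does not depend on a list of special functions.

\begin{definition}
A \emph{formula} of arity $a\geq1$ and length $L$ in the variables $z\in\R^d$ is a system
\[
v_i=\phi_i\big(\ell_{i1}(z,v),\dots,\ell_{ia}(z,v)\big)\qquad i=1,\dots,L
\]
where the $\ell_{ij}$ are real linear forms and the $\phi_i$ are arbitrary $C^\infty$ functions on open subsets of $\R^a$. It \emph{represents} a function $F$ if, on some non-empty open set, it has a smooth solution $v(z)$ with $v_L=F$, along which the Jacobian of the system with respect to $v$ is invertible. The \emph{arity} of $F$ is the least arity of a formula representing it.
\end{definition}

Explicit expressions correspond to triangular systems. Products can be written with sums and squares. Arity $1$ therefore already covers all that can be built from arithmetic, $\exp$, $\log$, $\Gamma$, $\zeta$ and any other smooth function of one variable, including the solutions of non-degenerate systems of equations so built. Arity $2$ adds, for instance, the incomplete gamma function and Bessel functions of variable order. At the other end, a function of $d$ variables has arity $d$ when it can only be written by naming a special function with at least $d$ varying arguments, such as itself. This is what we mean by having no closed form. Some smoothness of the $\phi_i$ must be required, because of Kolmogorov's superposition theorem~\cite{kolmogorov}.

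Finally, an \emph{algebraic differential equation} for $F$ is an identity $P(z,(\partial^\alpha F)_{|\alpha|\leq N})=0$, where $P$ is a non-zero real polynomial.

\section{Study of closed forms}

We ask how simple $Z_\nu$ can be made by a good choice of $\nu$. For the Dirichlet family the answer is given by the following theorem, which Table~\ref{tab:arity} compares with the answers for other families.

\begin{theorem}
\label{thm:main}
Let $A=\log\mathcal{B}$ with $K\geq2$, and let $\nu$ be any regular measure. Let $F$ be $Z_\nu$, or a partial derivative of positive order of $\log Z_\nu$ (up to sign, these include the means and covariances of $\nu_{m,r}$). Then:
\begin{enumerate}
\item[(i)] $F$ satisfies no algebraic differential equation, and has arity $K+1$.
\item[(ii)] For all but countably many of the $m$ for which it is defined, $F(m,\cdot)$ satisfies no algebraic differential equation, and has arity $K$.
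\item[(iii)] For each $L$ and all sufficiently large $m$, no formula of arity $K-1$ and length $L$ represents $F(m,\cdot)$, even if the formula is chosen anew for each $m$.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\begin{center}
\begin{tabular}{lcl}
Likelihood & Least arity of $Z_\nu$ over regular $\nu$ & \\ \hline
multinomial & $1$ & Dirichlet prior\\
gamma or Wishart, all parameters unknown & $2$ & Theorem~\ref{thm:other}\\
Dirichlet with $K$ components (beta when $K=2$) & $K+1$ & Theorem~\ref{thm:main}
\end{tabular}
\end{center}
\caption{\label{tab:arity}The number of variables of the special functions needed for conjugate inference.}
\end{table}

Regularity cannot simply be dropped: if $K=2$ and $\nu$ is Lebesgue measure on the half-line $x_2=1$, then $Z_\nu(m,r)=e^{-r_2}\Gamma(m+1)r_1^{-m-1}$. Exceptional values of $m$ do occur in (ii), since $Z(0,r)=\prod_kr_k^{-1}$. Section~\ref{sec:integer} shows that for $\boojum$ no positive integer is exceptional.

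The proof uses the Laplace expansion of $Z_\nu$ for large $m$. No finite number of terms would suffice: for $\boojum$, the mode and every truncation of the expansion have arity $1$. Furthermore, the prior is unknown, and might be designed to cancel any given term. We linearise a supposed relation with respect to both the likelihood and the prior (Lemmas~\ref{lem:laplace} and~\ref{lem:conjugation}), and eliminate the prior between two consecutive orders of the expansion (Lemma~\ref{lem:elimination}). What remains is a condition on $A$ alone, which Lemmas~\ref{lem:holder} and~\ref{lem:rank} check.

We begin with a counting argument which goes back to Hilbert and Ostrowski~\cite{ostrowski}. The \emph{dimension} of a subset of $\R^n$ always means that of its Zariski closure.

\begin{lemma}
\label{lem:count}
Let $F$ be analytic on a connected open subset of $\R^d$, and let $F_N\triangleq(\partial^\alpha F)_{|\alpha|\leq N}$.
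\begin{enumerate}
\item[(a)] If $F$ is represented by a formula of arity $a$ and length $L$, then the values of $F_N$ lie in an algebraic set which depends only on $d,a,L,N$ and has dimension $O(N^a)$ as $N\to\infty$. In particular, if $a<d$, then $F$ satisfies an algebraic differential equation.
\item[(b)] If $F$ satisfies an algebraic differential equation, then the field $\mathbb{Q}(F_N)$ has transcendence degree $O(N^{d-1})$. In particular, the values of $F_N$ form a set of dimension $O(N^{d-1})$, and $F$ satisfies an algebraic differential equation with constant rational coefficients.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Differentiate the system repeatedly and solve for the derivatives of $v$. This expresses $F_N$ as a fixed rational function of the $aL(d+L)$ coefficients of the $\ell_{ij}$ and of the values of the $L\binom{N+a}{a}$ derivatives of order at most $N$ of the $\phi_i$. The denominator is a power of the Jacobian determinant. The Zariski closure of the image of this rational map has dimension $O(N^a)$. It contains the values of $F_N$ on an open set, hence everywhere by analyticity.

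(b) Order the multi-indices by degree, then lexicographically. Work over the field generated over $\mathbb{Q}$ by $z$ and the coefficients of the equation, which has finite transcendence degree. Let $\partial^\beta F$ be the first derivative which is algebraic over the earlier ones. Applying $\partial^\gamma$ to its minimal polynomial shows that $\partial^{\beta+\gamma}F$ is algebraic over the derivatives which precede it. Only $O(N^{d-1})$ multi-indices of degree at most $N$ are not of the form $\beta+\gamma$.

In both cases, the last assertion holds because $F_N$ has $\binom{N+d}{d}$ components.
\end{proof}

\subsection{The expansion for large $m$}

In this subsection and the next, $A$ need not be $\log\mathcal{B}$. Let $U\subset X$ be an open ball on which $\nu$ has density $e^p$, with $p$ smooth. The functions $u_k\triangleq\partial_kA$ form a system of coordinates on $X$. Let $D_k\triangleq\partial/\partial u_k$ be the corresponding commuting vector fields, so that $D=(\nabla^2A)^{-1}\partial$. For $x\in U$ and $\eps>0$, put
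\[
\mathbb{E}_\eps f(x)\triangleq\int f\,d\nu_{m,r}
\qquad\text{where}\qquad
(m,r)=\frac{1}{\eps}\,(1,-u(x)).
\]
Here $f$ is any measurable function on $X$ which is smooth on $U$ and bounded by a polynomial in $A,x_1,\dots,x_K$.

\begin{lemma}
\label{lem:laplace}
For small $\eps$, the point $(m,r)$ belongs to $\mathcal{C}$. As $\eps\to0$, the function $\mathbb{E}_\eps f$ has an asymptotic expansion $Ef=\sum_{j\geq0}\eps^jE_jf$, locally uniformly on $U$. Here $E_0=1$, and each $E_j$ is a linear differential operator whose coefficients are universal polynomials in the derivatives of $A$ and $p$ and the entries of $(\nabla^2A)^{-1}$. With $C(f,h)\triangleq E(fh)-(Ef)(Eh)$, we have
\begin{equation}
\label{eqn:tilt}
\eps D_kEf=C(f,x_k).
\end{equation}
Moreover, the linearisation of the differential expression $Ef$ with respect to $(A,p,f)$, in the direction $(\dot A,\dot p,\dot f)$, is
\begin{equation}
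\label{eqn:variation}
E\dot f+C(f,\dot p-\eps^{-1}\dot A)+\sum_k(D_kEf)\,\partial_k\dot A.
\end{equation}
\end{lemma}

\begin{proof}
The measure $\nu_{m,r}(dy)$ is proportional to $e^{-B(y)/\eps}\nu(dy)$, where $B(y)\triangleq A(y)-A(x)-\inner{u(x)}{y-x}$. The function $B$ is convex, with a non-degenerate minimum $0$ at $x$. Hence, outside a small ball around $x$, it is at least a positive multiple of $1+|y|$. Since $A-B$ is affine, it is also at least a positive multiple of $1+|y|+|A(y)|$ there. These bounds are locally uniform in $x$. As $Z_\nu$ is finite at some point, they show that $(m,r)\in\mathcal{C}$ for small $\eps$, and that the outside of the ball contributes an exponentially small amount to $\int fe^{-B/\eps}d\nu$.

Inside the ball we apply Laplace's method (see, e.g., Section~7.7 of~\cite{hormander}): substitute $y=x+\sqrt{\eps}\,\eta$, expand $f,p,B$ by Taylor's formula, and integrate against the Gaussian density with covariance $(\nabla^2A(x))^{-1}$. Odd powers of $\sqrt{\eps}$ vanish. Dividing by the same expansion for $f=1$ gives $Ef$, of the stated form.

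Differentiating under the integral with respect to $u_k$ gives~(\ref{eqn:tilt}) exactly, with $\mathbb{E}_\eps$ in place of $E$. Next, replace $(A,p,f)$ by $(A,p,f)+\theta(\dot A,\dot p,\dot f)$, with smooth perturbations compactly supported in $U$. The expansion only uses smoothness and convexity, and is uniform for small $\theta$. At fixed $x$, the vector $u(x)$ changes by $\theta\nabla\dot A(x)$. Differentiating under the integral with respect to $\theta$ therefore gives~(\ref{eqn:variation}) exactly, again with $\mathbb{E}_\eps$ in place of $E$.

In both cases, the function and its derivative have locally uniform expansions. Integrating the second expansion shows that it is the termwise derivative of the first. Hence both identities hold for $E$.
\end{proof}

From now on the argument is algebraic. Fix a point of $U$, and let $\KK$ be the fraction field of the ring of real formal power series at that point. We replace every smooth function by its Taylor series. This preserves differential identities, and is injective on analytic functions on $X$.

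Let $\DD\triangleq\KK[\partial_1,\dots,\partial_K]$ be the ring of differential operators, and $\DD_j$ the set of those of order at most $j$, with $\DD_j=0$ for $j<0$. The series $E$ is invertible in $\DD[[\eps]]$, since $E_0=1$. We say that $P=\sum_j\eps^jP_j\in\DD[[\eps]]$ is \emph{balanced} if $P_j\in\DD_j$ for all $j$. Its \emph{profile} is then
\[
\sum_{j\geq0}\big(\text{coefficient of }\partial_1^j\text{ in }P_j\big)\,t^j\;\in\;\KK[[t]].
\]
The next lemma is a formal analogue of Egorov's theorem in semiclassical analysis.

\begin{lemma}
\label{lem:conjugation}
Let $c\in\KK[[\eps]]$ have constant term $\bar c\in\KK$. Then the operator $c^\sharp\triangleq E^{-1}cE$ is balanced, with profile $e^{-tD_1}\bar c$.
\end{lemma}

\begin{proof}
Equation~(\ref{eqn:tilt}) states that $E\circ x_k\circ E^{-1}$ is the sum of $\eps D_k$ and a multiplication operator. Hence
\[
[c^\sharp,x_k]=E^{-1}[c,\eps D_k]E=-\eps\,(D_kc)^\sharp.
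\]
Taking the commutator $\beta_k$ times with each $x_k$ thus turns $c^\sharp$ into $(-\eps)^{|\beta|}(D^\beta c)^\sharp$. It turns the coefficient of $\eps^j$ in $c^\sharp$ into $0$ if $|\beta|>j$, and into $(-D_1)^j\bar c$ if $\beta=(j,0,\dots,0)$. But the commutator with $x_k$ acts on an operator as formal differentiation with respect to the symbol $\partial_k$. Hence that coefficient has order at most $j$, and its coefficient of $\partial_1^j$ is $(-D_1)^j\bar c/j!$.
\end{proof}

\subsection{Elimination of the prior}

\begin{definition}
The function $A$ is of \emph{H\"older type} if $A(x)=g(x_1)+A_0(x)$, with $g$ and $A_0$ analytic, in such a way that the functions $g^{(i)}(x_1)$, $i\geq0$, have infinite transcendence degree over the field $\KK_0$ generated over $\R$ by $x_1,\dots,x_K$, $A_0$ and all the derivatives of $A_0$.
\end{definition}

Assume that $A$ is of H\"older type. Let $\kd:\KK\to\Omega$ be the universal derivation of $\KK$ over $\KK_0$, so that $\Omega$ is the space of K\"ahler differentials. We use two standard facts (see~\cite{johnson}). First, elements of $\KK$ are algebraically independent over $\KK_0$ if and only if their differentials are linearly independent over $\KK$. Second, since $\KK_0$ is stable under the $\partial_k$, the space $\Omega$ is a left $\DD$-module, in which $\partial_k(b\,\kd c)=(\partial_kb)\,\kd c+b\,\kd(\partial_kc)$.

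The following lemma assumes nothing about $\kd p$, except that it does not depend on $\eps$. Its proof uses the standard technique of associated graded modules (see, e.g., Appendix~D of~\cite{htt}).

\begin{lemma}
\label{lem:elimination}
Let $Q$ and $R$ be balanced. If $(Q-\eps R)\,\kd A=\eps Q\,\kd p$ in $\Omega[[\eps]]$, then the profile of $Q$ is zero.
\end{lemma}

\begin{proof}
Let $\sigma_j\in\KK[\xi_1,\dots,\xi_K]$ be the part of order $j$ of $Q_j$, with $\xi$ written for $\partial$, and let $\sigma_{-1}=0$. The profile of $Q$ is $\sum_j\sigma_j(e_1)t^j$, where $e_1$ is the first basis vector. Suppose it is not zero, and let $j$ be least with $\sigma_j(e_1)\neq0$.

Put $G_n\triangleq\DD_n\kd A+\DD_{n-1}\kd p$. The graded $\KK[\xi]$-module $\gr G\triangleq\bigoplus_nG_n/G_{n-1}$ is generated by the class $a$ of $\kd A$, in degree $0$, and the class $b$ of $\kd p$, in degree $1$. The coefficients of $\eps^j$ and $\eps^{j+1}$ in the hypothesis give
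\[
\sigma_ja=\sigma_{j-1}b
\qquad\text{and}\qquad
\sigma_{j+1}a=\sigma_jb.
\]
Hence $\gr G$ is annihilated by
\[
\chi\triangleq\sigma_j^2-\sigma_{j-1}\sigma_{j+1}.
\]
This polynomial is homogeneous, and $\chi(e_1)=\sigma_j(e_1)^2\neq0$.

Now put $\omega_i\triangleq\kd\big(g^{(i)}(x_1)\big)$. We have $\omega_0=\kd A$, $\partial_1\omega_i=\omega_{i+1}$, and $\partial_k\omega_i=0$ for $k\geq2$. Let $S_n$ be the $\KK$-span of $\omega_0,\dots,\omega_n$. Then $S_n\subset G_n$, and $S_n$ is stable under $\partial_k$ for $k\geq2$. The union $S$ of the $S_n$ is a $\DD$-module. It has infinite dimension over $\KK$, because $A$ is of H\"older type.

The module $\gr S\triangleq\bigoplus_n(S\cap G_n)/(S\cap G_{n-1})$ embeds in $\gr G$. It is therefore annihilated by $\chi$, and it is finitely generated, since $\KK[\xi]$ is Noetherian. Choose homogeneous generators, of degrees $n_i\geq0$, and lift them to elements $\eta_i\in S\cap G_{n_i}$. All the $\eta_i$ lie in some $S_l$. By induction on $n$,
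\[
S\cap G_n=\sum_i\DD_{n-n_i}\eta_i\;\subset\;S_{n+l}.
\]
For $k\geq2$, it follows that $\partial_k^{l+1}(S\cap G_n)\subset S_{n+l}\subset G_{n+l}$, which means that $\xi_k^{l+1}$ annihilates $\gr S$.

Since $\chi(e_1)\neq0$, the ideal $(\chi,\xi_2^{l+1},\dots,\xi_K^{l+1})$ has finite codimension in $\KK[\xi]$. Hence $\gr S$ has finite dimension over $\KK$, and so has $S$. This is a contradiction.
\end{proof}

For $\alpha=(\alpha_0,\dots,\alpha_K)\in\mathbb{N}^{K+1}$, define the monomials and their moments
\[
f_\alpha\triangleq A^{\alpha_0}x_1^{\alpha_1}\cdots x_K^{\alpha_K}
\qquad\qquad
\mu_\alpha(m,r)\triangleq\int f_\alpha\,d\nu_{m,r}=(-1)^{|\alpha|}\frac{\partial^\alpha Z_\nu}{Z_\nu}(m,r).
\]
Let $I_N\triangleq\{\alpha:0<|\alpha|\leq N\}$. Let $w(N)$ be the rank over $\KK$ of the matrix $(D_1^jf_\alpha)_{j\geq1,\,\alpha\in I_N}$, that is, the largest size of a minor which does not vanish identically on $X$. This number does not depend on $\nu$.

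\begin{theorem}
\label{thm:general}
Let $A$ be of H\"older type, let $\nu$ be regular, and let $M\subset\R$ be unbounded above. Then the set of vectors $(\mu_\alpha(m,r))_{\alpha\in I_N}$, with $(m,r)\in\mathcal{C}$ and $m\in M$, has dimension at least $w(N)$.
\end{theorem}

\begin{proof}
Put $\hat\mu_\alpha\triangleq Ef_\alpha\in\KK[[\eps]]$ and $\hat\mu\triangleq(\hat\mu_\alpha)_{\alpha\in I_N}$. A polynomial which vanishes on the set in question also vanishes at $\hat\mu$, as we see by letting $1/\eps\to\infty$ within $M$ in Lemma~\ref{lem:laplace}. It is therefore enough to show that the transcendence degree $n$ of $\R(\hat\mu)$ over $\R$ is at least $w(N)$.

Consider all the real polynomials which vanish at $\hat\mu$. By the Jacobian criterion, their gradients at $\hat\mu$ span a subspace $\Lambda$ of $\KK((\eps))^{I_N}$ of dimension $|I_N|-n$. The intersection $\Lambda\cap\KK[[\eps]]^{I_N}$ is a direct summand of $\KK[[\eps]]^{I_N}$. Hence the constant terms $\bar c$ of its elements $c$ form a subspace of $\KK^{I_N}$, also of dimension $|I_N|-n$. Fix such an element $c$.

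Define the $\R$-linear derivation $\delta:\KK\to\Omega$ by $\delta b\triangleq\kd b-\sum_k(D_kb)\,\kd u_k$, and extend it coefficientwise to series in $\eps$. Applying $\delta$ to the polynomial relations of $\hat\mu$ gives
\begin{equation}
\label{eqn:linear}
\sum_{\alpha\in I_N}c_\alpha\,\delta\hat\mu_\alpha=0.
\end{equation}
Each coefficient of $\hat\mu_\alpha$ is a universal rational function of the derivatives of $A,p,f_\alpha$, and $\kd$ commutes with the $\partial_k$. By the chain rule, $\kd\hat\mu_\alpha$ is therefore obtained by substituting $(\kd A,\kd p,\kd f_\alpha)$ for $(\dot A,\dot p,\dot f)$ in~(\ref{eqn:variation}). The last term of~(\ref{eqn:variation}) is exactly the one removed by $\delta$. Also $\kd x_k=0$, so that $\kd f_\alpha=f'_\alpha\,\kd A$, where $f'_\alpha$ is the derivative of the monomial $f_\alpha$ with respect to $A$. Hence
\[
\delta\hat\mu_\alpha=E(f'_\alpha\,\kd A)+E(f_\alpha\omega)-\hat\mu_\alpha E\omega
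\qquad\text{where}\qquad
\omega\triangleq\kd p-\eps^{-1}\kd A.
\]
Put $f_0\triangleq1$ and $c_0\triangleq-\sum_{\alpha\in I_N}c_\alpha\hat\mu_\alpha$. Substituting in~(\ref{eqn:linear}) and applying $\eps E^{-1}$, we get
\[
(Q-\eps R)\,\kd A=\eps Q\,\kd p
\qquad\text{where}\qquad
Q\triangleq\sum_{\alpha\in I_N\cup\{0\}}c_\alpha^\sharp\circ f_\alpha
\qquad
R\triangleq\sum_{\alpha\in I_N}c_\alpha^\sharp\circ f'_\alpha.
\]
By Lemma~\ref{lem:conjugation}, $Q$ and $R$ are balanced, and the profile of $Q$ is $\sum_\alpha f_\alpha\,e^{-tD_1}\bar c_\alpha$. By Lemma~\ref{lem:elimination}, this profile is zero. Applying the ring automorphism $e^{tD_1}$ of $\KK[[t]]$ gives $\sum_\alpha\bar c_\alpha\,e^{tD_1}f_\alpha=0$. Hence
\[
\sum_{\alpha\in I_N}\bar c_\alpha\,D_1^jf_\alpha=0\qquad\text{for all }j\geq1.
\]
The vectors $\bar c$ thus lie in a space of dimension $|I_N|-w(N)$, and so $n\geq w(N)$.
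\end{proof}

\subsection{The case of the Dirichlet distribution}

We return to $A=\log\mathcal{B}$ with $K\geq2$. Write $s\triangleq\sum_kx_k$, and let $\Psi$ be the digamma function. The next lemma is a variant of H\"older's theorem~\cite{holder}. Statements of this kind and their method of proof are known (see, e.g.,~\cite{hardouin,divizio}); we include the short argument.

\begin{lemma}
\label{lem:holder}
The functions $\Psi^{(j)}(x_1),\dots,\Psi^{(j)}(x_K),\Psi^{(j)}(s)$, for $j\geq0$, are algebraically independent over $\R(x)$. In particular, $\log\mathcal{B}$ is of H\"older type.
\end{lemma}

\begin{proof}
Let $h_1,\dots,h_n$ be any analytic functions whose differences $\rho_{ik}\triangleq h_i(x+e_k)-h_i(x)$ are rational, and suppose that they are algebraically dependent over $\R(x)$. The substitution $T_k:(x,Y_i)\mapsto(x+e_k,Y_i+\rho_{ik})$ maps relations in $\R(x)[Y]$ to relations. Choose a non-zero relation $P$ whose leading monomial, in a graded order, is as small as possible, and whose leading coefficient is $1$. Then $T_kP-P$ involves only smaller monomials, so it is zero.

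The $T_k$ commute with the $\partial/\partial Y_i$. Hence a suitable derivative of $P$ is an invariant polynomial $R+\sum_ic_iY_i$ of degree exactly $1$. Invariance makes the $c_i$ periodic rational functions, hence constants, and gives
\begin{equation}
\label{eqn:telescope}
\sum_ic_i\rho_{ik}=R(x)-R(x+e_k)\qquad\text{for all }k.
\end{equation}
In the partial fraction expansion of the right-hand side with respect to $x_k$, the coefficients of any given order sum to zero over each class of poles modulo $\mathbb{Z}$.

For the functions of the lemma, the left-hand side of~(\ref{eqn:telescope}) is $\sum_j(-1)^jj!\,(c_{kj}x_k^{-j-1}+c_{0j}s^{-j-1})$, where $c_{kj}$ and $c_{0j}$ are the constants attached to $\Psi^{(j)}(x_k)$ and $\Psi^{(j)}(s)$. The poles $x_k=0$ and $x_k=-\sum_{l\neq k}x_l$ lie in different classes. Hence all the constants vanish, a contradiction.

For the last assertion, take $g=\log\Gamma$. Then $\KK_0$ is contained in the field generated over $\R(x)$ by the $\Psi^{(j)}(s)$, the $\Psi^{(j)}(x_k)$ with $k\geq2$, and the single further element $A_0$.
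\end{proof}

\begin{lemma}
\label{lem:rank}
For $A=\log\mathcal{B}$, we have $w(N)=|I_N|$ for all $N$.
\end{lemma}

\begin{proof}
Consider any function $A=\sum_kg_k(x_k)-g_0(s)$ with invertible Hessian, convex or not. Let $W$ be the determinant of $(D_1^jf_\alpha)$, with $1\leq j\leq|I_N|$ and $\alpha\in I_N$. After multiplication by a power of the Hessian determinant, $W$ is a universal polynomial in $x$, $A$, and the derivatives of positive order of the $g_i$. Adding a constant to $A$ changes the columns by a unitriangular transformation, so this polynomial does not involve $A$ itself. By Lemma~\ref{lem:holder}, it vanishes for $\log\mathcal{B}$ only if it is the zero polynomial. It is therefore enough to find one choice of the $g_i$ for which $W\neq0$.

Let $1,\lambda_2,\dots,\lambda_K$ be real and linearly independent over $\mathbb{Q}$. Take $g_0(z)=z\log z-z$, $g_1=0$, and $g_k=g_0/\lambda_k$ for $k\geq2$. In the coordinates $s,x_2,\dots,x_K$, the Hessian is diagonal and invertible. Consider the curve
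\[
s=e^{-t}\qquad\qquad x_k=e^{-\lambda_kt}\quad(k\geq2).
\]
On it, $\nabla A=te_1$, so $D_1$ acts as $d/dt$. Moreover, $A=tx_1+s-\sum_{k\geq2}x_k/\lambda_k$ there. The restrictions of $A,x_1,\dots,x_K$ to the curve thus generate the field $\R(t,e^{-t},e^{-\lambda_2t},\dots,e^{-\lambda_Kt})$, which has transcendence degree $K+1$. Hence they are algebraically independent. The analytic functions $df_\alpha/dt$, for $\alpha\in I_N$, are then linearly independent, and their Wronskian $W$ is not identically zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M$ be unbounded above, and let $(m,r)$ range over the points of $\mathcal{C}$ with $m\in M$. By Theorem~\ref{thm:general} and Lemmas~\ref{lem:holder} and~\ref{lem:rank}, the moments $\mu_\alpha$, $\alpha\neq0$, satisfy no polynomial relation on this set. The same is true of the derivatives of positive order of $\log Z_\nu$, because moments and cumulants are related by an invertible polynomial map. Hence, for each $F$ in the theorem and each finite set $I$ of multi-indices containing $0$,
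\begin{equation}
\label{eqn:dimension}
\text{the values of }(\partial^\alpha F)_{\alpha\in I}\text{ form a set of dimension at least }|I|-1.
\end{equation}

(i) Take $M=\R$, and let $I$ consist of all $\alpha$ with $|\alpha|\leq N$. The bound in~(\ref{eqn:dimension}) is of order $N^{K+1}$. By Lemma~\ref{lem:count}, this excludes both an algebraic differential equation and a formula of arity at most $K$.

(iii) Suppose that the set $M$ of those $m$ for which such a formula exists is unbounded above. Let $I$ consist of all $\alpha$ with $|\alpha|\leq N$ and $\alpha_0=0$. The bound in~(\ref{eqn:dimension}) is of order $N^K$. But Lemma~\ref{lem:count}(a) places all these values in one algebraic set of dimension $O(N^{K-1})$.

(ii) Suppose that there are uncountably many exceptions. By Lemma~\ref{lem:count}, each of them satisfies an algebraic differential equation in $r$ with constant rational coefficients. There are countably many such equations, so one of them holds for an uncountable set of $m$. This set contains one of its accumulation points. By analyticity in $m$, the equation holds on an open subset of $\mathcal{C}$, hence on all of $\mathcal{C}$. This contradicts~(i).
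\end{proof}

\section{Other exponential families}

A single gamma factor in a likelihood is typically enough to rule out any normalising constant built, like $\mathcal{B}$, from functions of one variable.

\begin{theorem}
\label{thm:other}
If $A$ is of H\"older type, then $Z_\nu$ has arity at least $2$ for every regular $\nu$. This applies to the gamma and Wishart families, for which Lebesgue measure achieves arity $2$.
\end{theorem}

\begin{proof}
The function $D_1x_1$ is a diagonal entry of $(\nabla^2A)^{-1}$, hence positive. The vector field $V\triangleq(D_1x_1)^{-1}D_1$ is determined by the linear equations $Vx_1=1$ and $Vu_k=0$ for $k\geq2$. Since $u_k=\partial_kA_0$ for $k\geq2$, the coefficients of $V$ lie in $\KK_0$. Hence $V^jA-g^{(j)}(x_1)\in\KK_0$ for all $j$.

The $g^{(j)}(x_1)$ are algebraically independent over $\KK_0$: otherwise, differentiating a relation of least order and degree would make their transcendence degree finite. Hence $x_1,A,VA,V^2A,\dots$ are algebraically independent over $\R$.

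Let $f_\alpha$ run over the non-constant monomials of degree at most $N$ in $A$ and $x_1$ alone, and let $j$ run from $1$ to their number. Then $\det(V^jf_\alpha)$ is a universal polynomial in $x_1,A,VA,\dots$. It is not the zero polynomial, as we see by replacing $V$ with $d/dx_1$ and $A$ with $e^{x_1}$. Hence the determinant is non-zero. Each $V^j$ is a $\KK$-linear combination of $D_1,\dots,D_1^j$, so
\[
w(N)\geq\binom{N+2}{2}-1.
\]
By Theorem~\ref{thm:general} and Lemma~\ref{lem:count}(a), $Z_\nu$ cannot have arity $1$.

The Wishart family on $n\times n$ matrices has parameter $x=(x_1,S)$, with $x_1>\frac{n-1}{2}$ and $S$ positive definite, and
\[
A=\log\Gamma_n(x_1)-x_1\log\det S
\qquad\text{where}\qquad
\Gamma_n(z)\triangleq\pi^{n(n-1)/4}\prod_{i=0}^{n-1}\Gamma(z-\tfrac{i}{2}).
\]
The gamma family is the case $n=1$. Take $g=\log\Gamma_n$. Then $\KK_0=\R(x,\log\det S)$ has finite transcendence degree over $\R$. We have $g'(z+1)-g'(z)=\sum_i(z-\frac{i}{2})^{-1}$. In any non-zero linear combination of this function and its derivatives, the polar coefficients of highest order have a non-zero sum. Equation~(\ref{eqn:telescope}) is thus impossible, and the $g^{(j)}$, $j\geq1$, are algebraically independent. Hence $A$ is of H\"older type.

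Finally, let $\nu$ be Lebesgue measure and write $\inner{r}{x}=r_1x_1+\operatorname{tr}(RS)$. For $m>0$, integrating over $S$ gives
\[
Z_\nu=(\det R)^{-\frac{n+1}{2}}\,\phi(m,\,r_1+m\log\det R)
\qquad\text{where}\qquad
\phi(m,v)\triangleq\int_{\frac{n-1}{2}}^\infty\frac{\Gamma_n(mz+\frac{n+1}{2})}{\Gamma_n(z)^m}\,e^{-vz}\,dz.
\]
This is a formula of arity $2$.
\end{proof}

\section{Integer shapes}
\label{sec:integer}

Theorem~\ref{thm:main} leaves room for a different formula at each integer $m$, of unbounded length, such as a sum of $m$ terms. We do not exclude this for every regular $\nu$, but we do for $\boojum$. Up to explicit factors, $Z(m,\cdot)$ is then the marginal likelihood of $m$ Dirichlet observations under independent exponential priors.

\begin{theorem}
\label{thm:integer}
Let $K\geq2$. For every integer $m\geq1$, the function $Z(m,\cdot)$ satisfies no algebraic differential equation, and has arity $K$.
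\end{theorem}

As in~\cite{andreoli}, we write $x=st$, with $t$ in the simplex $\mathcal{T}_K$ and $dx=s^{K-1}ds\,dt$. This makes $Z$ a Laplace transform in $s$. Its integrand continues meromorphically to negative $s$, and we show that the poles found there are incompatible with any differential equation.

\subsection{An integral over the simplex}

Fix an integer $m\geq1$ and a vector $\rho\in\R^K$ with distinct coordinates. For a complex polynomial $q$ in $K$ variables, define the entire function
\[
H_q(\sigma)\triangleq\sigma^{K-1}\int_{\mathcal{T}_K}q(\sigma t)\prod_k\frac{e^{\rho_k\sigma t_k}}{\Gamma(-\sigma t_k)^m}\,dt.
\]
We allow $K=1$, in which case $\mathcal{T}_1$ is a point of mass $1$.

\begin{lemma}
\label{lem:simplex}
If $q\neq0$, then $H_q$ is not identically zero. If moreover $K\geq2$, then $H_q(j)\neq0$ for all sufficiently large integers $j$.
\end{lemma}

\begin{proof}
We use induction on $K$, the case $K=1$ being clear. Let $K\geq2$. Adding the same constant to every $\rho_k$ multiplies $H_q$ by an exponential. After reordering, we may thus assume that $\rho_K=0$ and $\rho_k<0$ for $k<K$. With $y=(y_1,\dots,y_{K-1})$, write
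\[
q\Big(y,\;j-\sum_{k<K}y_k\Big)=\sum_{i=0}^nj^iq_i(y)\qquad\text{where}\qquad q_n\neq0.
\]
Let $\bar H_i$ be the function associated with $q_i$ and $(\rho_1,\dots,\rho_{K-1})$ in dimension $K-1$. We integrate first over the sets $\sum_{k<K}y_k=\sigma$, and use the reflection formula $1/\Gamma(-z)=-\Gamma(1+z)\sin(\pi z)/\pi$. This gives
\begin{equation}
\label{eqn:slice}
\pm\frac{\pi^mH_q(j)}{j^n\,(j!)^m}
=\sum_{i=0}^nj^{i-n}\int_0^j\left(\frac{\Gamma(1+j-\sigma)}{j!}\right)^m\sin^m(\pi\sigma)\,\bar H_i(\sigma)\,d\sigma.
\end{equation}

The function $\log\Gamma(1+z)$ is convex and vanishes at $0$, hence it is superadditive on $[0,\infty)$. Since $\rho_k<0$ for $k<K$, it follows that $|\bar H_i(\sigma)|\leq C\,\Gamma(1+\sigma)^me^{-c\sigma}$ for $\sigma\geq0$, with constants $C,c>0$. The integrands in~(\ref{eqn:slice}) are therefore bounded by $C\,b_j(\sigma)^me^{-c\sigma}$, where
\[
b_j(\sigma)\triangleq\frac{\Gamma(1+\sigma)\,\Gamma(1+j-\sigma)}{j!}.
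\]
By log-convexity, $b_j\leq1$ on $[0,j]$ and $b_j\leq1/j$ on $[1,j-1]$. Hence the terms with $i<n$ contribute $O(1/j)$, and so does the range $\sigma\geq1$. On $[0,1]$ we have, uniformly, $\Gamma(1+j-\sigma)/j!=j^{-\sigma}(1+O(1/j))$. The right-hand side of~(\ref{eqn:slice}) thus equals
\[
\int_0^1e^{-m\sigma\log j}\sin^m(\pi\sigma)\,\bar H_n(\sigma)\,d\sigma+O(1/j).
\]
By the induction hypothesis, $\sin^m(\pi\sigma)\bar H_n(\sigma)$ vanishes at $0$ to some finite order $l$. By Watson's lemma, the integral is equivalent to a non-zero multiple of $(\log j)^{-l-1}$, which dominates the error term.
\end{proof}

\subsection{Differential independence of $Z(m,r)$}

We use \'Ecalle's alien derivations~\cite{ecalle}, a standard tool for proving that divergent series are independent. The following facts are established in Sections 27, 28 and 30 of~\cite{sauzin}.

A formal series $c+\sum_nc_n\tau^{-n-1}$ is \emph{simple $\mathbb{Z}$-resurgent} if its Borel transform $\sum_nc_ns^n/n!$ converges near $0$, continues analytically along all paths avoiding $\mathbb{Z}$, and each of its branches has near each $\omega\in\mathbb{Z}$ the form
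\[
\frac{a}{2\pi i\zeta}+\hat b(\zeta)\frac{\log\zeta}{2\pi i}+\text{a holomorphic function}
\qquad(\zeta=s-\omega)
\]
with $\hat b$ holomorphic. These series form a subalgebra of $\C[[\tau^{-1}]]$. For each non-zero $\omega\in\mathbb{Z}$, this algebra carries a $\C$-linear derivation $\Delta_\omega$, which vanishes on convergent series. If $a$ and $\hat b$ are the same for all branches at $\omega$, then $\Delta_\omega$ maps the series to $a+b$, where $b\in\tau^{-1}\C[[\tau^{-1}]]$ has Borel transform $\hat b$.

Since $\Delta_\omega\tau^{-1}=0$, we may adjoin $\tau$ to the algebra, with $\Delta_\omega\tau=0$. Now let $\Phi$ be meromorphic on $\C$, with poles only at negative integers, of order at most $m$. Put $\tilde\Phi\triangleq\sum_n\Phi^{(n)}(0)\tau^{-n-1}$. The Borel transform of $\tau^{1-m}\tilde\Phi$ is an $(m-1)$-fold primitive of $\Phi$. Its singularities have the above form, and its branches differ by polynomials. Integrating the polar part of $\Phi$ term by term gives
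\begin{equation}
\label{eqn:alien}
\Delta_{-j}\tilde\Phi=2\pi i\,\operatorname*{Res}_{s=-j}\,e^{-\tau(s+j)}\Phi(s)\qquad\text{for }j\geq1.
\end{equation}
This is a polynomial in $\tau$ of degree at most $m-1$. Its coefficient of $\tau^{m-1}$ is $2\pi i(-1)^{m-1}/(m-1)!$ times the coefficient of $(s+j)^{-m}$ in $\Phi$.

\begin{proof}[Proof of Theorem~\ref{thm:integer}]
By Lemma~\ref{lem:count}(a), it is enough to exclude an equation $P(r,(\partial_r^\alpha Z)_\alpha)=0$, where $\alpha$ now runs over a finite subset of $\mathbb{N}^K$. Suppose that one holds. Choose $\rho$ with distinct coordinates such that the polynomial $P(\rho,\cdot)$ is not zero.

By Theorem~1 of~\cite{andreoli}, $Z(m,r)$ is finite when $\sum_ke^{-r_k/m}<1$. This holds at $r=\rho+\tau(1,\dots,1)$ for large $\tau$, and there
\[
\partial_r^\alpha Z(m,r)=\int_0^\infty e^{-\tau s}\Phi_\alpha(s)\,ds
\qquad\text{where}\qquad
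\Phi_\alpha(s)\triangleq(-1)^{K-1}\Gamma(s)^mH_{y^\alpha}(-s).
\]
Here $y^\alpha$ is the monomial with exponent $\alpha$. Since $H_{y^\alpha}$ is entire and vanishes at $0$ to order at least $m$, the only poles of $\Phi_\alpha$ are at negative integers, and have order at most $m$. By Watson's lemma, the integral has the asymptotic expansion $\tilde\Phi_\alpha$ as $\tau\to\infty$. Hence the series $\tilde\Phi_\alpha$ satisfy a non-zero polynomial relation over $\C[\tau]$.

Take such a relation of least total degree in the $\tilde\Phi_\alpha$. By minimality, its gradient $(c_\alpha)$ at $(\tilde\Phi_\alpha)$ is not zero. Applying the derivation $\Delta_{-j}$ to the relation gives
\[
\sum_\alpha c_\alpha\,\Delta_{-j}\tilde\Phi_\alpha=0\qquad\text{for all }j\geq1.
\]
Multiply the $c_\alpha$ by a common power of $\tau$, so that they lie in $\C[[\tau^{-1}]]$ and their constant terms $\bar c_\alpha$ are not all zero. We now take the coefficient of $\tau^{m-1}$, using~(\ref{eqn:alien}) and the fact that $\Gamma(s)^m$ has a pole of order exactly $m$ at $-j$. We obtain $H_q(j)=0$ for all $j\geq1$, where $q\triangleq\sum_\alpha\bar c_\alpha y^\alpha$ is not zero. This contradicts Lemma~\ref{lem:simplex}.
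\end{proof}

\begin{thebibliography}{99}
\bibitem{andreoli} J.-M. Andreoli. A conjugate prior for the Dirichlet distribution. arXiv:1811.05266, 2018.
\bibitem{dy} P. Diaconis and D. Ylvisaker. Conjugate priors for exponential families. \emph{Annals of Statistics} 7 (1979), 269--281.
\bibitem{divizio} L. Di Vizio and F. Pellarin. The Carlitz module and a differential Ax--Lindemann--Weierstrass theorem for the Euler gamma function. arXiv:2508.21237, 2025.
\bibitem{ecalle} J. \'Ecalle. \emph{Les fonctions r\'esurgentes}, vol.~I. Publications Math\'ematiques d'Orsay, 1981.
\bibitem{hamura} Y. Hamura, K. Irie and S. Sugasawa. On data augmentation for models involving reciprocal gamma functions. arXiv:2203.01704, 2022.
\bibitem{hardouin} C. Hardouin. Hypertranscendance et groupes de Galois aux diff\'erences. arXiv:math/0609646, 2006.
\bibitem{he} J. He, N. G. Polson and J. Xu. Data augmentation with P\'olya inverse gamma. arXiv:1905.12141, 2019.
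\bibitem{holder} O. H\"older. Ueber die Eigenschaft der Gammafunction keiner algebraischen Differentialgleichung zu gen\"ugen. \emph{Mathematische Annalen} 28 (1887), 1--13.
\bibitem{hormander} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{htt} R. Hotta, K. Takeuchi and T. Tanisaki. \emph{D-Modules, Perverse Sheaves, and Representation Theory}. Birkh\"auser, 2008.
\bibitem{johnson} J. Johnson. K\"ahler differentials and differential algebra. \emph{Annals of Mathematics} 89 (1969), 92--98.
\bibitem{kolmogorov} A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Doklady Akademii Nauk SSSR} 114 (1957), 953--956.
\bibitem{ostrowski} A. Ostrowski. \"Uber Dirichletsche Reihen und algebraische Differentialgleichungen. \emph{Mathematische Zeitschrift} 8 (1920), 241--298.
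\bibitem{sauzin} D. Sauzin. Introduction to 1-summability and resurgence. arXiv:1405.0356, 2014.
\bibitem{thommen} K. Thommen. A closed-form approximation to the conjugate prior of the Dirichlet and beta distributions. arXiv:2107.03183, 2021.
\bibitem{wang} Y. Wang and N. G. Polson. Pochhammer priors for sparse count models. arXiv:2402.09583, 2024.
\end{thebibliography}

\end{document}
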